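\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}
\newcommand{\Lset}{\mathcal L}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\bs}{\bar\sigma}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nearly Optimal Quantum Sample Complexity of Learning\\ Every Affine-Closed Class of Boolean Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
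\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many uniform quantum examples are needed to exactly learn any class of Boolean functions on $\F_2^n$ that is closed under affine substitutions. Let $R_j$ be the classical sample complexity of the class on $j$ variables, and let $\rho=\max_{j\le n}R_j/j$. The quantum sample complexity lies between $\Omega(\rho)$ and $O(\rho\log^3\rho)$. The known quantum savings for parities, Fourier-sparse functions, and low-degree polynomials are thus instances of one law. With additional factors of $\log n$, the upper bound extends to arbitrary classes and to approximate learning. As an application, threshold circuits with $k$ wires over arbitrary parities are learned to small constant error from $\Theta(k\log k)$ quantum examples, against $\Theta(kn)$ classical examples. The proof bounds the error of the pretty good measurement by the rate at which examples reveal the restriction of the target to a random affine subspace.
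\end{abstract}

\section{Introduction}
A basic aim of learning theory is to read off from a class of functions how much data is needed to learn it. In the distribution-free model the VC dimension does this, for classical and quantum examples alike~\cite{ADW}. Under the uniform distribution quantum examples can be much more useful than classical ones, and their advantage has been determined one class at a time.

\paragraph*{Classical and Quantum Examples.}
Let $\C$ be a known class of at least two functions $f:\F_2^n\to\{-1,1\}$. A classical learner sees independent pairs $(x,f(x))$ with $x$ uniform. A quantum learner~\cite{BJ} holds copies of
\[
 |\psi_f\rangle\coloneqq2^{-n/2}\sum_{x\in\F_2^n}|x\rangle\,|(1-f(x))/2\rangle .
\]

\paragraph*{Exact and Approximate Learning.}
Put $\dist(f,g)\coloneqq\Pr_x[f(x)\ne g(x)]$. We write $R_\epsilon(\C)$ and $Q_\epsilon(\C)$ for the least numbers of classical and quantum examples from which, for every $f\in\C$, one can output a function within distance $\epsilon$ of $f$ with probability at least $2/3$. Exact learning is the case $\epsilon=0$.

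\paragraph*{A Pattern in Known Bounds.}
Parities have $R_0=\Theta(n)$ and $Q_0=O(1)$~\cite{BV}. Polynomials of constant degree $d$ over $\F_2$ have $R_0=\Theta(n^d)$ and $Q_0=\Theta(n^{d-1})$~\cite{ABDY}. Ye~\cite{Ye} recently showed that functions with $k$ nonzero Fourier coefficients have $R_0=\Theta(nk)$ and $Q_0=\widetilde\Theta(k)$. In each case quantum examples save a factor of about $n$. Each of these classes is also \emph{affine-closed}: it contains $f\circ A$ whenever it contains $f$ and $A:\F_2^n\to\F_2^n$ is an affine map, invertible or not. We show that this closure property accounts for the pattern.

\paragraph*{Why a General Bound Is Difficult.}
The proof in~\cite{Ye} relies on Fourier sampling and granularity. The proof in~\cite{ABDY} relies on the weight distribution of Reed--Muller codes. A general class may have flat Fourier spectra and no linear structure. Moreover, all of its members may have constant correlation with one another, in which case a union bound over overlaps does no better than classical counting.

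\subsection{Main Results}
For an affine subspace $V$, let $\C|_V$ be the set of restrictions to $V$, viewed as a class on $\dim V$ variables. If $\C$ is affine-closed, this class depends only on $j=\dim V$, and we call it $\C_j$. We use $\log$ for the binary logarithm. Inside asymptotic notation a logarithm is replaced by $1$ whenever it is smaller. Implied constants are absolute unless stated otherwise.

\begin{theorem}[Characterization of exact learning]
\label{thm:main}
Let $\C$ be any affine-closed class on $\F_2^n$, and put
\[
 \rho\coloneqq\max_{1\le j\le n}\frac{R_0(\C_j)}{j}.
\]
Then $Q_0(\C)=\Omega(\rho)$ and $Q_0(\C)=O(\rho\log^3\rho)$.
\end{theorem}

Thus the quantum sample complexity can be computed, up to logarithms, by classical arguments alone. For $k$-Fourier-sparse functions, the classical bound $R_0(\C_j)=O(jk)$ gives $Q_0=O(k\log^3k)$. The near-linear quantum bound of~\cite{Ye} therefore follows from the classical bound in the same paper, although with a weaker logarithmic factor.

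The upper bound does not need any closure property if factors of $\log n$ are allowed. Define
\[
 \rho_\epsilon(\C)\coloneqq\max\Bigl\{1,\ \max_{\dim V\ge1}\frac{R_\epsilon(\C|_V)}{\dim V}\Bigr\}.
\]

\begin{theorem}[Arbitrary classes and approximate learning]
\label{thm:pac}
There is a constant $c>0$ with the following property. For every class $\C$ on $\F_2^n$ and every $0\le\epsilon\le1/4$,
\[
 Q_\epsilon(\C)=O\bigl(\rho\log^2\rho\,\log(n\rho)\bigr),
 \qquad\text{where }\rho\coloneqq\rho_{c\epsilon/\log(2n)}(\C).
\]
If $\C$ is affine-closed, then also $Q_\epsilon(\C)=\Omega(\rho_{12\epsilon}(\C))$.
\end{theorem}

For particular classes the method can be tight up to constants. Let $\mathcal T_{k,d}$ consist of the functions computed by circuits with at most $k$ wires, whose gates are linear threshold functions with arbitrary real weights, and whose inputs are arbitrary polynomials of degree at most $d$ over $\F_2$.

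\begin{theorem}[Circuits over parities and polynomials]
\label{thm:circuits}
For fixed $d$ and all $0<\epsilon\le1/4$,
\[
 Q_\epsilon(\mathcal T_{k,1})=O\Bigl(\frac k\epsilon\log\frac k\epsilon\Bigr),
 \qquad
 Q_\epsilon(\mathcal T_{k,d})=O\Bigl(\frac k\epsilon\Bigl(n^{d-1}+\log^d\frac k\epsilon\Bigr)\Bigr)\quad(d\ge2).
\]
Now fix $0<\epsilon<2^{-d-3}$. Then $Q_\epsilon=\Theta(k\log k)$ if $d=1$ and $\log k\le n/2$, and $Q_\epsilon=\Theta(kn^{d-1})$ if $d\ge2$ and $\log k\le n^{1-1/d}$. In both ranges $R_\epsilon=\Theta(kn^d)$.
\end{theorem}

The class $\mathcal T_{k,1}$ contains the \emph{sign} of every real polynomial with $k$ Fourier terms, with no margin assumption. Such a function may have exponentially many nonzero Fourier coefficients. Finding its Fourier span and then learning classically inside the span costs order $k^2$ examples.

Our learners measure their copies jointly, and we do not bound their running time. Joint measurements cannot be avoided in Theorem~\ref{thm:main}, because quadratic polynomials require $\Omega(n^2)$ separately measured copies~\cite{ABDY,AHS}.

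\subsection{Related Work}
\paragraph*{Quantum Learning of Particular Classes.}
Arunachalam, Chakraborty, Lee, Paraashar, and de Wolf~\cite{ACLPW} learned $k$-Fourier-sparse functions from $O(k^{3/2}\log^2k)$ examples, and Ye~\cite{Ye} reduced this to $O(k\log^2k/\log\log k)$. From~\cite{Ye} we take the idea of an unbiased random approximation that appears only in the analysis and is controlled by its variance. Section~\ref{sec:span} extends the span-finding phase of~\cite{ACLPW} to all affine-closed classes. Arunachalam, Bravyi, Dutt, and Yoder~\cite{ABDY} used the pretty good measurement to learn one polynomial of degree $d$, which is the case $k=1$ of Theorem~\ref{thm:circuits}.

\paragraph*{General Comparisons.}
Arunachalam and de Wolf~\cite{ADW} proved their distribution-free lower bounds by analyzing the square root of a Gram matrix. We analyze the same object for an upper bound. Arunachalam, Havl\'{\i}\v{c}ek, and Schatzki~\cite{AHS} showed that $O(nQ_0^2)$ separately measured copies always suffice, and asked whether $O(nQ_0)$ do. Lemmas~\ref{lem:erm} and~\ref{lem:qlower} localize their argument and give $R_0=O(nQ_0)$ for every Boolean class. Such results limit the quantum advantage. The main work here is in the opposite direction.

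\paragraph*{Entropy Methods.}
Classical learning under a fixed distribution is governed by metric entropy~\cite{BI}. Local entropy goes back to Le Cam~\cite{LeCam}, and Haviv and Regev~\cite{HR} used list sizes in a similar role for Fourier-sparse functions. Counting the patterns of a class on an independent sample is the method of Vapnik and Chervonenkis~\cite{VC}. Using a subspace as a cheaply described, pairwise independent sample is an idea from list decoding~\cite{GL,KLP}. The commutator calculus of Section~\ref{sec:entropy} is standard for quantum Markov semigroups~\cite{CM}.

\subsection{Proof Overview}
\paragraph*{Part I: Charging the Error to Restrictions.}
Draw the target from a prior, and let $\sigma$ be the weighted Gram matrix of the learner's possible states. Let $Z_x$ be the diagonal matrix that lists the values $f(x)$. The error of the pretty good measurement is the extent to which a typical $Z_x$ connects different eigenvalues of $\sigma$. We group these connections by the logarithm $\ell$ of the eigenvalue ratio.

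The connections with ratio at most $e^\ell$ have variance bounded in terms of $e^\ell$. They are therefore represented faithfully by the points of a random affine subspace $V$ of dimension about $\ell$. Revealing $f|_V$ makes the Gram matrix block diagonal, and then it commutes with $Z_x$ for every $x\in V$. Comparing the two Gram matrices shows that error $\epsilon$ at scale $\ell$ forces each new example to reveal about $\epsilon\ell$ bits about $f|_V$. This can continue only until the entropy of $f|_V$ is used up, which explains the division by $\dim V$. The learner never chooses or sees $V$.

\paragraph*{Part II: Passing to Exact Learning.}
Once the error is small, the remaining entropy of $f|_V$ is bounded by a local packing number. Part~I then makes the error decrease geometrically. Local packing numbers also determine classical sample complexity up to a logarithm. Summing over scales costs a factor $\log n$, which we remove for affine-closed classes by first finding the Fourier span.

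\section{Preliminaries}
We write $\chi_S(x)=(-1)^{S\cdot x}$ and $\widehat f(S)=\E_x[f(x)\chi_S(x)]$. The \emph{Fourier span} of $f$ is the span of $\{S:\widehat f(S)\ne0\}$, and its dimension is the \emph{Fourier dimension}. For real matrices, $\ip MN\coloneqq\tr(M^\top N)$ and $\norm M^2\coloneqq\ip MM$. Shannon and von Neumann entropies are both denoted by $H$ and measured in nats.

\subsection{Local Packing}
A set $P$ of functions is \emph{$\eta$-separated} if distinct members have distance greater than $\eta$. For a class $\mathcal D$, let
\[
 \lambda_\eta(\mathcal D)\coloneqq\max_P\frac{\log|P|}{\diam P},
\]
where $P\subseteq\mathcal D$ is $\eta$-separated and $|P|\ge2$. The maximum is $0$ if there is no such set. Put
\[
 \Delta_\eta\coloneqq\max\Bigl\{1,\ \max_{\dim V\ge1}\frac{\lambda_\eta(\C|_V)}{\dim V}\Bigr\}.
\]
If $j\ge1$ and $\dim V\le j$, every nonempty $\eta$-separated $P\subseteq\C|_V$ satisfies
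\begin{equation}
 \log|P|\le\Delta_\eta\, j\diam P.
 \label{eq:packing}
\end{equation}

\begin{lemma}[Close pairs]
\label{lem:close}
Let $0\le\eta<\delta\le1$. If some $\C|_V$ contains two distinct functions at distance at most $\delta$, then $1/\delta=O(\Delta_\eta\log\Delta_\eta)$.
\end{lemma}
\begin{proof}
We may assume $\delta\le1/2$. Put $j=\lfloor\log(1/\delta)\rfloor$, so that $1\le j\le\dim V$. Restrict both functions to a uniformly random $j$-dimensional affine subspace of $V$ through a fixed point of disagreement. Their distance there is always at least $2^{-j}\ge\delta>\eta$, and its mean is at most $2^{-j}+\delta\le3\delta$. Hence $\Delta_\eta\ge1/(3\delta\log(1/\delta))$.
\end{proof}

\subsection{Quantum Examples}
With probability $1/2$, one example yields a \emph{Fourier sample}, which equals $S$ with probability $\widehat f(S)^2$~\cite{BJ,ACLPW}.

It is convenient to make the number of examples a continuous parameter. Let $|f\rangle=2^{-n/2}\sum_xf(x)|x\rangle$ and $\pi_t(i)=e^{-t}t^i/i!$. The coherent states
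\[
 \beta_f^t\coloneqq\bigoplus_{i\ge0}\sqrt{\pi_t(i)}\,|f\rangle^{\otimes i}
 \qquad\text{satisfy}\qquad
 \ip{\beta_f^t}{\beta_g^t}=e^{-2t\dist(f,g)}.
\]

\begin{lemma}[Preparing a coherent state]
\label{lem:coherent}
There is a constant $t_0$ such that, for every integer $t\ge t_0$, a channel independent of $f$ maps $|\psi_f\rangle^{\otimes4t}$ to a state within trace distance $1/10$ of $\beta_f^t$.
\end{lemma}
\begin{proof}
Let $b(i)=2^{-4t}\binom{4t}i$. Since $\langle\psi_f|\psi_g\rangle=(1+\langle f|g\rangle)/2$, the families $|\psi_f\rangle^{\otimes4t}$ and $\bigoplus_i\sqrt{b(i)}|f\rangle^{\otimes i}$ have the same Gram matrix. An isometry therefore maps the first to the second. The overlap of the second state with $|f\rangle^{\otimes t}\otimes\beta_f^t$ is $\sum_{i\ge t}\sqrt{b(i)\pi_t(i-t)}$. Both distributions in this sum have mean $2t$ and variance $t$, so the sum tends to $1$ by the local central limit theorem. Finally, discard the first $t$ registers.
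\end{proof}

\subsection{Matrix Inequalities}
For positive definite $\sigma$ with eigenvalues $p_a$, define
\[
 \norm M_\sigma^2\coloneqq\int_0^1\tr(M^\top\sigma^uM\sigma^{1-u})\,du
 =\sum_{a,b}M_{ab}^2\,\frac{p_a-p_b}{\ln p_a-\ln p_b}.
\]
The entries are taken in an eigenbasis of $\sigma$. The last fraction is the logarithmic mean of $p_a$ and $p_b$. It lies between them, and equals $p_a$ when they coincide.

\begin{proposition}[Pinching]
\label{prop:pinch}
Partition the coordinates into at most $K$ blocks, and let $\bs$ be the block-diagonal part of $\sigma$. Then $\sigma\preceq K\bs$, and $\norm M_\sigma\le\norm M_{\bs}$ for every block-diagonal $M$.
\end{proposition}
The first assertion is Hayashi's pinching inequality~\cite{Hayashi}. For the second, Lieb's theorem~\cite{Lieb} states that $\sigma\mapsto\tr(M^\top\sigma^uM\sigma^{1-u})$ is concave for $0\le u\le1$. Now $\bs$ is the average of $J\sigma J$ over the diagonal sign matrices $J$ that are constant on blocks, and $\norm M_{J\sigma J}=\norm M_\sigma$ because $JMJ=M$.

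\section{Bounding the Error by the Entropy of Restrictions}
\label{sec:entropy}
Fix a class $\C$ and a prior $\mu$ on it. Let $F\sim\mu$, and let the register $B_t$ hold $\beta_F^t$. Define $r(t)$ as the minimum of $\E\dist(F,G)$ over measurements of $B_t$ with outcome $G\in\C$. This risk is nonincreasing, since the states $\beta_f^{t+s}$ and $\beta_f^t\otimes\beta_f^s$ have the same Gram matrix.

A \emph{$(j,K,\eta)$-sketch} assigns to each affine map $A:\F_2^j\to\F_2^n$, with image $V$, a map $y_A$ from $\C$ to Boolean functions on $V$. We require that $y_A$ take at most $K$ values and that $\dist(f|_V,y_A(f))\le\eta$ for all $f$. For example, $y_A(f)=f|_V$ is a sketch with $\eta=0$. We allow $j>n$. The \emph{entropy} of the sketch is
\[
 h(t)\coloneqq\E_A\,H(y_A(F)\mid B_t)\in[0,\ln K],
\]
where $A$ is a uniformly random affine map.

\begin{theorem}[Restriction inequality]
\label{thm:restriction}
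Let $L$ be a power of two and $\Lset=\{1,2,4,\ldots,L\}$. For each $\ell\in\Lset$, fix a $(j_\ell,K_\ell,\eta)$-sketch with entropy $h_\ell$. Either let $(m,\kappa)=(n,0)$, or let $m=\kappa$ be an upper bound on the Fourier dimension of all members of $\C$. Then for $t\ge1$ and $s>0$,
\begin{equation}
 r(t+s)\le\frac1s\Bigl(\kappa+3\sum_{\ell\in\Lset}\frac{h_\ell(t)}\ell\Bigr)
 +6\sum_{\ell\in\Lset}\frac{e^\ell\ln^2(K_\ell+4)}{2^{j_\ell}}
 +150|\Lset|\eta+2^{m+1}e^{-L}.
 \label{eq:restriction}
\end{equation}
\end{theorem}

The last three terms will be negligible in applications. We first express the error of a particular measurement as a sum over pairs of eigenvalues. We then bound separately the pairs with ratio at most $e^L$ and the remaining pairs.

\subsection{The Gram Matrix and Its Commutators}
Index matrices by the support of $\mu$, and for $t>0$ put
\[
 \sigma_{fg}\coloneqq\sqrt{\mu(f)\mu(g)}\,e^{-2t\dist(f,g)},\qquad
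 Z_x\coloneqq\operatorname{diag}(f(x))_f,\qquad
 \partial_xM\coloneqq Z_xM-MZ_x.
\]
The matrix $\sigma$ has trace one. It is positive definite, being a diagonal rescaling of a principal submatrix of a tensor power of $\left(\begin{smallmatrix}1&\gamma\\\gamma&1\end{smallmatrix}\right)$, where $\gamma=e^{-2t/2^n}$. The operator $\partial_x$ multiplies the $(f,g)$ entry by $f(x)-g(x)$. It is therefore self-adjoint, and
\begin{equation}
 \frac{d\sigma}{dt}=-\frac12\E_x\partial_x^2\sigma,
 \qquad
 \frac d{dt}H(\sigma)=\frac12\E_x\ip{\partial_x\sigma}{\partial_x\ln\sigma}.
 \label{eq:flow}
\end{equation}

The pretty good measurement~\cite{HW} produces the pair $(F,G)=(f,g)$ with probability $(\sqrt\sigma)_{fg}^2$; see also~\cite{ADW}. Let $p_a$ be the eigenvalues of $\sigma$, and put $w_{ab}\coloneqq\E_x[(Z_x)_{ab}^2]$ in an orthonormal eigenbasis. The expected error of this measurement is
\begin{equation}
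 \err(t)=\frac14\E_x\norm{\partial_x\sqrt\sigma}^2
 =\frac14\sum_{a,b}w_{ab}(\sqrt{p_a}-\sqrt{p_b})^2.
 \label{eq:pgm}
\end{equation}

Let $Y$ be a function of $F$ with at most $K$ values, and let $\bs$ be the block-diagonal part of $\sigma$ for the corresponding partition. The nonzero eigenvalues of $\sigma$ and $\bs$ are those of the states of $B_t$ and $YB_t$, respectively. Hence $H(Y\mid B_t)=H(\bs)-H(\sigma)$.

\begin{lemma}[Rate of information gain]
\label{lem:gain}
The matrix $\phi\coloneqq\ln\sigma-\ln\bs$ satisfies
\[
 \E_x\norm{\partial_x\phi}_\sigma^2\le-2\frac d{dt}H(Y\mid B_t),
 \qquad
 \norm{\phi\sqrt\sigma}\le\ln(K+4).
\]
\end{lemma}
\begin{proof}
In the inner product that defines $\norm\cdot_\sigma$, the product of any $M$ with $\partial_x\ln\sigma$ is $\ip M{\partial_x\sigma}$. The same holds with $\bs$ in place of $\sigma$. Since $\partial_x\ln\bs$ is block diagonal, Proposition~\ref{prop:pinch} gives
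\begin{align*}
 \norm{\partial_x\phi}_\sigma^2
 &=\ip{\partial_x\sigma}{\partial_x\ln\sigma}
   -2\ip{\partial_x\bs}{\partial_x\ln\bs}+\norm{\partial_x\ln\bs}_\sigma^2\\
 &\le\ip{\partial_x\sigma}{\partial_x\ln\sigma}-\ip{\partial_x\bs}{\partial_x\ln\bs}.
\end{align*}
Equation~\eqref{eq:flow} holds for $\bs$ as well, so averaging over $x$ proves the first claim.

For the second, let $(p_a,u_a)$ and $(q_b,\bar u_b)$ be the eigenpairs of $\sigma$ and $\bs$. Draw $(a,b)$ with probability $p_a\ip{u_a}{\bar u_b}^2$ and set $\xi=\ln(p_a/q_b)$. Then $\norm{\phi\sqrt\sigma}^2=\E\xi^2$ and $\E e^{-\xi}=1$. Also $\E e^\xi=\tr(\sigma\bs^{-1}\sigma)\le K$, because $\bs^{-1}\preceq K\sigma^{-1}$. Concavity of $v\mapsto\ln^2(e+v)$ on $[0,\infty)$ yields $\E\xi^2\le\ln^2(e+\E e^{|\xi|})\le\ln^2(K+4)$.
\end{proof}

\subsection{Bounded Eigenvalue Ratios}
For $\ell\ge1$, define
\[
 D_\ell\coloneqq\sum_{|\ln(p_a/p_b)|\le\ell}w_{ab}\,(p_a-p_b)\ln\frac{p_a}{p_b}.
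\]
The following lemma is the central step. The only property of $A$ that it uses is that the $2^j$ points $A(z)$ are uniform and pairwise independent.

\begin{lemma}[Sampling by a subspace]
\label{lem:sampling}
For every $(j,K,\eta)$-sketch with entropy $h$,
\[
 D_\ell\le-6h'(t)+12e^\ell2^{-j}\ln^2(K+4)+300\ell\eta.
\]
\end{lemma}
\begin{proof}
In the eigenbasis of $\sigma$, obtain $\Gamma_x$ from $\partial_x\sigma$ by keeping only the entries with $|\ln(p_a/p_b)|\le\ell$. This matrix is antisymmetric and does not depend on $A$. Put $d_x\coloneqq\ip{\Gamma_x}{\partial_x\ln\sigma}\ge0$, so that $\E_xd_x=D_\ell$. The number $d_x$ is the sum of the squared entries of $\Gamma_x$, each divided by the logarithmic mean of $p_a$ and $p_b$. On the retained entries that mean is at most $e^\ell p_b$. Consequently, for every matrix $M$,
\begin{equation}
 |\ip{\Gamma_x}M|\le\sqrt{d_x}\,\norm M_\sigma,
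 \qquad
 \norm{\Gamma_x\sigma^{-1/2}}^2\le e^\ell d_x.
 \label{eq:gamma}
\end{equation}
Let $\bs_A$ and $\phi_A$ correspond to $Y=y_A(F)$. Write $\E_v$ for the average over $v=A(z)$ with $z$ uniform in $\F_2^j$. Then
\begin{equation}
 D_\ell=\E_A\E_vd_v
 =\E_A\E_v\ip{\Gamma_v}{\partial_v\phi_A}+\E_A\E_v\ip{\Gamma_v}{\partial_v\ln\bs_A}.
 \label{eq:split}
\end{equation}

\paragraph*{The first term.}
Put $W_x\coloneqq Z_x\Gamma_x\sigma^{-1/2}$. Since $\Gamma_x$ is antisymmetric and $\phi_A$ is symmetric,
\[
 \ip{\Gamma_x}{\partial_x\phi_A}=2\ip{Z_x\Gamma_x}{\phi_A}=2\ip{W_x}{\phi_A\sqrt\sigma}.
\]
The matrix $Z_x$ is orthogonal, so pairwise independence and~\eqref{eq:gamma} give
\[
 \E_A\norm{\E_vW_v-\E_xW_x}^2\le2^{-j}\E_x\norm{W_x}^2\le2^{-j}e^\ell D_\ell.
\]
Although $\phi_A$ depends on $A$, Lemma~\ref{lem:gain} bounds $\norm{\phi_A\sqrt\sigma}$ for every $A$. Replacing $\E_v$ by $\E_x$ in the first term therefore changes it by at most $2\sqrt{2^{-j}e^\ell D_\ell}\,\ln(K+4)$. After this replacement, the term is at most $\sqrt{-2h'(t)D_\ell}$, by~\eqref{eq:gamma}, Cauchy--Schwarz, and Lemma~\ref{lem:gain}.

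\paragraph*{The second term.}
If $\eta=0$, then $Z_v$ is constant on each block and this term vanishes. In general, fix $A$ and $v$, and put
\[
 X\coloneqq\operatorname{diag}\bigl(f(v)-y_A(f)(v)\bigr)_f,\qquad \nu\coloneqq\tr(\bs_AX^2).
\]
Then $\E_v\nu\le4\eta$, and $Z_v-X$ commutes with $\bs_A$. Choose an eigenbasis of $\bs_A$ that respects the blocks, with eigenvalues $q_a$. In this basis $\partial_v\ln\bs_A$ has entries $X_{ab}\ln(q_b/q_a)$, and $\sum_{a,b}X_{ab}^2q_a=\nu$. Write
\[
 \partial_v\ln\bs_A=N_0+N_1-N_1^\top,
\]
where $N_0$ keeps the entries with $|\ln(q_a/q_b)|\le2\ell$ and $N_1$ keeps those with $\ln(q_a/q_b)>2\ell$. Both matrices are block diagonal. By Proposition~\ref{prop:pinch}, and because $u^2e^{-u}$ decreases for $u\ge2$,
\begin{align*}
 \norm{N_0}_\sigma^2&\le\norm{N_0}_{\bs_A}^2\le2\ell\sum_{a,b}X_{ab}^2|q_a-q_b|\le4\ell\nu,\\
 \norm{N_1\sqrt\sigma}^2&=\tr(\bs_AN_1^\top N_1)\le4\ell^2e^{-2\ell}\nu.
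\end{align*}
Applying the two parts of~\eqref{eq:gamma} to $N_0$ and $N_1$, respectively, gives
\[
 |\ip{\Gamma_v}{\partial_v\ln\bs_A}|
 \le\bigl(2\sqrt\ell+4\ell e^{-\ell/2}\bigr)\sqrt{d_v\nu}\le5\sqrt{\ell d_v\nu}.
\]
Thus the second term of~\eqref{eq:split} is at most $10\sqrt{\ell\eta D_\ell}$.

Together these estimates give
\[
 \sqrt{D_\ell}\le\sqrt{-2h'(t)}+2\sqrt{2^{-j}e^\ell}\ln(K+4)+10\sqrt{\ell\eta}.
\]
Squaring and using $(a+b+c)^2\le3(a^2+b^2+c^2)$ completes the proof.
\end{proof}

\subsection{Large Eigenvalue Ratios}
\begin{lemma}[Cutoff]
\label{lem:cutoff}
With $m$ and $\kappa$ as in Theorem~\ref{thm:restriction}, there is a function $\theta\ge0$ with $\int_0^\infty\theta(t)\,dt\le\kappa$ such that, for $t\ge1$,
\[
 \sum_{p_b<e^{-L}p_a}w_{ab}\,p_a\le2\theta(t)+2^{m+2}e^{-L}.
\]
\end{lemma}
\begin{proof}
In the Fourier basis, $\beta_f^t$ has amplitude $\sqrt{\pi_t(i)}\,\widehat f(S_1)\cdots\widehat f(S_i)$ on the sequence $\mathbf S=(S_1,\ldots,S_i)$. In the case $(m,\kappa)=(n,0)$, put $U(\mathbf S)=\F_2^n$. In the other case, let $U(\mathbf S)$ be the span of $\mathbf S$ if that span has dimension at most $m$, and the empty set otherwise. Thus $|U(\mathbf S)|\le2^m$ always.

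Let $\theta(t)$ be the probability that a fresh Fourier sample of $F$ lies outside $U(\mathbf S)$, where $\mathbf S$ consists of a $\pi_t$-distributed number of Fourier samples of $F$. In the first case $\theta=0$. In the second, $\int_0^\infty\pi_t(i)\,dt=1$ shows that $\int\theta$ is the expected number of times an infinite sequence of Fourier samples enlarges its span. This is at most $\kappa$.

Define an operator $C_x$ that annihilates the empty sequence and, for $\mathbf S$ of length $i$, satisfies
\[
 C_x|\mathbf S,S\rangle=\sqrt{(i+1)/t}\;\chi_S(x)\,\mathbf1_{S\in U(\mathbf S)}\,|\mathbf S\rangle.
\]
Applied to $\beta_f^t$, it multiplies the amplitude on $\mathbf S$ by $\sum_{S\in U(\mathbf S)}\widehat f(S)\chi_S(x)$. The vectors $C_x^\top|\mathbf S\rangle$ are mutually orthogonal. By Parseval's identity and $t\ge1$,
\[
 \E_{F,x}\norm{(F(x)-C_x)\beta_F^t}^2=\theta(t),
 \qquad
 \norm{C_x^\top\beta_f^t}^2\le2^m(t+1)/t\le2^{m+1}.
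\]
Take a Schmidt decomposition $\Psi\coloneqq\sum_f\sqrt{\mu(f)}\,\mathbf e_f\otimes\beta_f^t=\sum_a\sqrt{p_a}\,u_a\otimes v_a$, where $\mathbf e_f$ is the standard basis and the $u_a$ are the eigenvectors of $\sigma$. Each $v_a$ is a finite combination of the $\beta_f^t$, so $C_x$ and $C_x^\top$ may be applied to it. The vector $\zeta_x\coloneqq(Z_x\otimes I-I\otimes C_x)\Psi$ has $\E_x\norm{\zeta_x}^2=\theta(t)$, and
\[
 (Z_x)_{ba}\sqrt{p_a}=\ip{u_b\otimes v_a}{\zeta_x}+\sqrt{p_b}\,\ip{C_x^\top v_a}{v_b}.
\]
Square this identity, sum over $p_b<e^{-L}p_a$, and average over $x$. The claim follows because $\sum_ap_a\norm{C_x^\top v_a}^2=\E_F\norm{C_x^\top\beta_F^t}^2\le2^{m+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:restriction}]
For $u=|\ln(p_a/p_b)|$ we have
\[
 (\sqrt{p_a}-\sqrt{p_b})^2=|p_a-p_b|\tanh(u/4)\le|p_a-p_b|\min\{1,u\}.
\]
If $u\le L$ and $\ell$ is the least element of $\Lset$ with $u\le\ell$, then $\min\{1,u\}\le2u/\ell$. Equation~\eqref{eq:pgm} and Lemma~\ref{lem:cutoff} therefore give
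\[
 \err(t)\le\sum_{\ell\in\Lset}\frac{D_\ell}{2\ell}+\theta(t)+2^{m+1}e^{-L}.
\]
Bound each $D_\ell$ by Lemma~\ref{lem:sampling} and average over the time interval $[t,t+s]$. Throughout this interval $\err\ge r(t+s)$. The integral of $-h_\ell'$ is at most $h_\ell(t)$, and that of $\theta$ is at most $\kappa$. This proves~\eqref{eq:restriction}.
\end{proof}

\section{Recovering the Fourier Span}
\label{sec:span}
In this section $\C$ is affine-closed and $\Delta=\Delta_0$. We show that the number of variables can be reduced to $O(\Delta)$.

\begin{lemma}[Weight outside a subspace]
\label{lem:chang}
Let $f\in\C$ have Fourier dimension $m\le n/3$, and let $U$ have codimension $s\ge1$ in its Fourier span. Then $\omega\coloneqq\sum_{S\notin U}\widehat f(S)^2\ge s/(3\Delta)$.
\end{lemma}
\begin{proof}
After an invertible linear substitution, $f$ is a function $g(x,y)$ of $x\in\F_2^{m-s}$ and $y\in\F_2^s$, and $U$ consists of the characters that depend only on $x$. Since $g$ has full Fourier span, it has no nonzero period. For independent uniform $x,y,y'$, we have $\Pr[g(x,y)\ne g(x,y')]=\omega/2$. Hence some $y_0$ satisfies $\Pr[g(x,y)\ne g(x,y_0)]\le\omega/2$.

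For each surjective linear map $M:\F_2^{2m}\to\F_2^s$, the function $g_M(x,z)\coloneqq g(x,Mz)$ belongs to $\C_{3m-s}$ and is within distance $\omega/2$ of $g(x,y_0)$. The vector $(0,z)$ is a period of $g_M$ exactly when $Mz=0$. Different kernels thus give different functions, and there are at least $2^{s(2m-s)}\ge2^{sm}$ kernels. Inequality~\eqref{eq:packing} gives $sm\le\Delta\cdot3m\cdot\omega$.
\end{proof}

\begin{lemma}[Finding the span]
\label{lem:span}
If $n\ge24\Delta$, then every $f\in\C$ has Fourier dimension at most $3\Delta$. The Fourier samples obtained from $\lceil6\Delta\ln(100\Delta)\rceil$ examples generate its Fourier span with probability at least $0.97$.
\end{lemma}
\begin{proof}
Put $a=\lfloor3\Delta\rfloor+1$, so that $2a\le n/3$. Lemma~\ref{lem:chang} with $U=\{0\}$ shows that no member of $\C$ has Fourier dimension in $[a,2a]$. Suppose some member has dimension above $2a$, and choose one that depends on as few variables as possible. Fix one of these variables in both possible ways. The Fourier dimension of the original function is at most one more than the sum of the two resulting dimensions. One restriction therefore has dimension at least $a$, and hence above $2a$. It belongs to $\C$, which contradicts minimality.

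When the samples seen so far span a subspace of codimension $s$ in the Fourier span, the next example lowers $s$ with probability at least $s/(6\Delta)$. After $T$ examples the expected codimension is at most $3\Delta e^{-T/(6\Delta)}$, which is at most $0.03$ for the stated $T$.
\end{proof}

\section{The Learning Algorithm and Its Sample Complexity}
\label{sec:algorithm}
Suppose that $t\ge t_0$ is an integer and $r(t)\le\epsilon/5$ for every prior. The states $\beta_f^t$ span a finite-dimensional space, so the minimax theorem provides one measurement with expected error at most $\epsilon/5$ for every $f\in\C$. By Markov's inequality and Lemma~\ref{lem:coherent}, $4t$ examples then give error at most $\epsilon$ with probability at least $0.7$. We call this the \emph{minimax learner}.

\begin{proposition}[Upper bound by local packing]
\label{prop:upper}
Let $\C$ be any class, $0\le\epsilon\le1/4$, and $\eta=c_0\epsilon/\log(2n)$ for a sufficiently small constant $c_0>0$. With $\Delta=\Delta_\eta$, the minimax learner achieves error at most $\epsilon$ with probability at least $0.7$ from $O(\Delta\log\Delta\log(n\Delta))$ examples.
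\end{proposition}
\begin{proof}
Let $\delta_0\ge2^{-n}$ be the minimum distance of $\C$, and put $\alpha=\max\{\epsilon,\delta_0/4\}$. A member of $\C$ within distance $\alpha$ of the target is within distance $\epsilon$ of it. It therefore suffices to achieve $r(t)\le\alpha/5$ for every prior. Lemma~\ref{lem:close} with $\delta=4\alpha$ gives $1/\alpha=O(\Delta\log\Delta)$.

\paragraph*{Choice of sketches.}
Use Theorem~\ref{thm:restriction} with $(m,\kappa)=(n,0)$. Let $L=O(n)$ be the least power of two that is at least $n+\ln(200/\alpha)$. Put $j_\ell=4\ell+j_0$, where $j_0=\lceil c_1\log(\Delta/\alpha)\rceil$. For each $V$, fix a maximal $\eta$-separated subset of $\C|_V$, which we call its net. Let $y_A(f)$ be a net point nearest to $f|_V$. By~\eqref{eq:packing}, we may take $K_\ell\le2^{\Delta j_\ell}$.

Since $j^22^{-j}=O(2^{-j/2})$ and $\sum_\ell(e/4)^\ell$ converges, the second term of~\eqref{eq:restriction} is $O(\Delta^22^{-j_0/2})$. For $c_1$ large and $c_0$ small, each of the last three terms of~\eqref{eq:restriction} is thus at most $\alpha/100$.

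\paragraph*{Remaining entropy.}
Let $G$ be the outcome of a measurement that attains $r(t)$. For fixed $A$, order the net by distance from $G|_V$, and let $I$ be the position of $y_A(F)$. The first $I$ points have diameter at most $2(\dist(F|_V,G|_V)+\eta)$, so~\eqref{eq:packing} bounds $\log I$ by $\Delta j_\ell$ times this quantity. Data processing and comparison with the distribution $6/(\pi^2i^2)$ give
\[
 H(y_A(F)\mid B_t)\le H(y_A(F)\mid G)\le H(I)\le1+2\E\ln I.
\]
The mean of $\dist(f|_V,g|_V)$ over $A$ is $\dist(f,g)$. Hence $h_\ell(t)\le1+4\Delta j_\ell(r(t)+\eta)$.

\paragraph*{Geometric decrease.}
Put $\Lambda=\Delta\sum_{\ell\in\Lset}j_\ell/\ell=O(\Delta\log(n\Delta))$ and $s=\lceil24\Lambda+600/\alpha\rceil$. For $t\ge1$, Theorem~\ref{thm:restriction} gives
\[
 r(t+s)\le\frac{6+12\Lambda(r(t)+\eta)}s+\frac{3\alpha}{100}\le\frac{r(t)}2+\frac\alpha{20}.
\]
Thus $r(1+is)\le2^{-i}+\alpha/10$. Taking $i=\lceil\log(10/\alpha)\rceil=O(\log\Delta)$ proves the proposition.
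\end{proof}

\begin{algorithm}[ht]
\caption{\textsc{LearnAffineClosed}$(\C)$}
\label{alg:main}
\begin{algorithmic}[1]
\Require An affine-closed class $\C$, its parameter $\Delta=\Delta_0$, and copies of $|\psi_f\rangle$
\If{$n<24\Delta$} \State \Return the output of the minimax learner for $\C$ with $\epsilon=0$ \EndIf
\State Fourier sample $\lceil6\Delta\ln(100\Delta)\rceil$ copies; let $U$ be the span of the outcomes
\State Change variables so that $U$ is spanned by the first $\dim U$ coordinates
\State $m\gets\max\{1,\dim U\}$; from each further copy keep the first $m$ input qubits and the label
\State Run the minimax learner for $\C_m$ with $\epsilon=0$
\State \Return its output, written in the original variables
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Removing the input length]
\label{prop:exact}
If $\C$ is affine-closed, then $Q_0(\C)=O(\Delta_0\log^2\Delta_0)$.
\end{proposition}
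\begin{proof}
Consider Algorithm~\ref{alg:main}. If $U$ is the full Fourier span, the discarded qubits are unentangled with the rest, and the remaining qubits form an example for a member of $\C_m$. In either branch, Proposition~\ref{prop:upper} is applied to a class on $O(\Delta_0)$ variables whose packing parameter is at most $\Delta_0$. By Lemma~\ref{lem:span}, the success probability is at least $0.97\cdot0.7>2/3$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:circuits}]
Let $\dim V\le j$. There are $2^{O(k\log k)}$ wirings, and each of the at most $k$ input polynomials has $2^{O(j^d)}$ restrictions to $V$. A threshold gate of fan-in $a$ has VC dimension at most $a+1$, so it realizes at most $(2^j+1)^{a+1}$ patterns on any $2^j$ inputs. Hence
\begin{equation}
 \log\bigl|\mathcal T_{k,d}|_V\bigr|=O\bigl(k(j^d+\log k)\bigr).
 \label{eq:count}
\end{equation}
Apply Theorem~\ref{thm:restriction} with $y_A(f)=f|_V$, $\eta=0$, and $j_\ell=4\ell+j_0$. Here $j_0=\lceil c_d\log(k/\epsilon)\rceil$, with $c_d$ large enough. Take $m=\kappa=k$ if $d=1$, and $(m,\kappa)=(n,0)$ otherwise. Let $L$ be the least power of two that is at least $m+\ln(200/\epsilon)$.

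We have $h_\ell\le\ln K_\ell=O(kj_\ell^d)$. As before, the last three terms of~\eqref{eq:restriction} sum to at most $\epsilon/10$. Therefore $r(1+s)\le\epsilon/5$ for some
\[
 s=O\Bigl(\frac k\epsilon\sum_{\ell\in\Lset}\frac{(\ell+j_0)^d}\ell\Bigr)
 =O\Bigl(\frac k\epsilon\Bigl(j_0^d+\sum_{\ell\in\Lset}\ell^{d-1}\Bigr)\Bigr).
\]
The last sum is $O(\log L)$ for $d=1$ and $O(L^{d-1})$ for $d\ge2$, which gives both quantum bounds. At fixed error, outputting any consistent hypothesis gives the classical upper bound, by~\eqref{eq:count} with $j=n$ and a union bound.
\end{proof}

\section{Classical Sample Complexity}
\label{sec:classical}
It remains to compare local packing with classical learning. The arguments in this section are standard.

\begin{lemma}[Classical upper bound]
\label{lem:erm}
Every class $\mathcal D$ satisfies $R_{6\eta}(\mathcal D)\le\lceil30\lambda_\eta(\mathcal D)\rceil$. Consequently $\rho_{6\eta}=O(\Delta_\eta)$.
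\end{lemma}
\begin{proof}
Fix a maximal $\eta$-separated subset, and output a member with the fewest errors on $T$ examples. Let $y$ be a member within distance $\eta$ of the target, and let $g$ be a member with $u\coloneqq\dist(g,y)>5\eta$. On one example, let $a$ be the probability that only $g$ errs, and $b$ the probability that only $y$ errs. Then $a+b=u$ and $b\le u/5$. Apply Markov's inequality to $2$ raised to the difference of the error counts. It shows that $g$ makes no more errors than $y$ with probability at most $(1-a/2+b)^T\le e^{-Tu/5}$.

Order the members by distance from $y$, starting with $y$ itself. The $i$th has $u\ge(\log i)/(2\lambda_\eta)$ for $i\ge2$. For $T\ge30\lambda_\eta$, the failure probability is at most $\sum_{i\ge2}i^{-3}<1/3$.
\end{proof}

\begin{lemma}[Classical lower bound]
\label{lem:clower}
Let $P$ have at least two members and diameter $\delta$. Identifying every member of $P$ with probability at least $2/3$ requires $\Omega\bigl(\log|P|/(\delta\log(2/\delta))\bigr)$ classical examples. Consequently $\Delta_{2\eta}=O(\rho_\eta\log\rho_\eta)$.
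\end{lemma}
\begin{proof}
Fix $g\in P$, and suppose $T$ examples suffice. With probability at least $0.9$, at most $10\delta T$ labels differ from those of $g$. Once the sample points and the learner's randomness are fixed, each label pattern identifies at most one target. Summing over targets gives
\[
 0.56|P|\le\sum_{i\le10\delta T}\binom Ti\le\delta^{-10\delta T}(1+\delta)^T,
\]
which proves the first claim.

Suppose $\Delta_{2\eta}>1$, and let it be attained by $P\subseteq\C|_V$. Learning to error $\eta$ identifies the members of $P$, so $\Delta_{2\eta}=O(\rho_\eta\log(2/\delta))$. Lemma~\ref{lem:close} gives $\log(2/\delta)=O(\log\Delta_{2\eta})$, and the second claim follows.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:pac}]
For the upper bounds, substitute Lemma~\ref{lem:clower} into Propositions~\ref{prop:exact} and~\ref{prop:upper}, respectively, and take $c=c_0/2$. For affine-closed classes, Proposition~\ref{prop:lower} and Lemma~\ref{lem:erm} give $Q_\epsilon=\Omega(\Delta_{2\epsilon})=\Omega(\rho_{12\epsilon})$. This includes the case $\epsilon=0$.
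\end{proof}

\begin{thebibliography}{99}
\bibitem{ABDY} S. Arunachalam, S. Bravyi, A. Dutt, and T. J. Yoder. Optimal algorithms for learning quantum phase states. In \emph{TQC}, 2023. arXiv:2208.07851.
\bibitem{ACLPW} S. Arunachalam, S. Chakraborty, T. Lee, M. Paraashar, and R. de Wolf. Two new results about quantum exact learning. \emph{Quantum}, 5:587, 2021.
\bibitem{AHS} S. Arunachalam, V. Havl\'{\i}\v{c}ek, and L. Schatzki. On the role of entanglement and statistics in learning. arXiv:2306.03161, 2023.
\bibitem{ADW} S. Arunachalam and R. de Wolf. Optimal quantum sample complexity of learning algorithms. \emph{J. Mach. Learn. Res.}, 19, 2018.
\bibitem{BI} G. M. Benedek and A. Itai. Learnability with respect to fixed distributions. \emph{Theoret. Comput. Sci.}, 86, 1991.
\bibitem{BV} E. Bernstein and U. Vazirani. Quantum complexity theory. \emph{SIAM J. Comput.}, 26, 1997.
\bibitem{BJ} N. H. Bshouty and J. C. Jackson. Learning DNF over the uniform distribution using a quantum example oracle. \emph{SIAM J. Comput.}, 28, 1999.
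\bibitem{CM} E. A. Carlen and J. Maas. Gradient flow and entropy inequalities for quantum Markov semigroups with detailed balance. \emph{J. Funct. Anal.}, 273, 2017.
\bibitem{GL} O. Goldreich and L. A. Levin. A hard-core predicate for all one-way functions. In \emph{STOC}, 1989.
\bibitem{HW} P. Hausladen and W. K. Wootters. A `pretty good' measurement for distinguishing quantum states. \emph{J. Mod. Opt.}, 41, 1994.
\bibitem{HR} I. Haviv and O. Regev. The list-decoding size of Fourier-sparse Boolean functions. \emph{ACM Trans. Comput. Theory}, 8, 2016.
\bibitem{Hayashi} M. Hayashi. Optimal sequence of quantum measurements in the sense of Stein's lemma in quantum hypothesis testing. \emph{J. Phys. A}, 35, 2002.
\bibitem{KLP} T. Kaufman, S. Lovett, and E. Porat. Weight distribution and list-decoding size of Reed--Muller codes. \emph{IEEE Trans. Inform. Theory}, 58, 2012.
\bibitem{LeCam} L. Le Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.}, 1, 1973.
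\bibitem{Lieb} E. H. Lieb. Convex trace functions and the Wigner--Yanase--Dyson conjecture. \emph{Adv. Math.}, 11, 1973.
\bibitem{Lupanov} O. B. Lupanov. A method of circuit synthesis. \emph{Izv. VUZ Radiofiz.}, 1, 1958.
\bibitem{Nayak} A. Nayak. Optimal lower bounds for quantum automata and random access codes. In \emph{FOCS}, 1999.
\bibitem{VC} V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.}, 16, 1971.
\bibitem{Ye} Z. Ye. Nearly optimal quantum sample complexity of learning Fourier-sparse Boolean functions. arXiv:2610.17648, 2026.
\end{thebibliography}

\appendix
\section{Quantum Lower Bounds}
The lower bounds use the dimension-counting argument of Nayak~\cite{Nayak}.

\begin{proposition}[Quantum lower bound]
\label{prop:lower}
If $\C$ is affine-closed and $0\le\epsilon\le1/4$, then $Q_\epsilon(\C)\ge\Delta_{2\epsilon}/600$.
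\end{proposition}

\begin{lemma}[Identifying nearby functions]
\label{lem:qlower}
Let $P$ be a set of at least two functions on $j\ge1$ variables, with diameter $\delta$. Identifying every member of $P$ with probability at least $2/3$ requires at least $\log|P|/(600\delta j)$ quantum examples.
\end{lemma}
\begin{proof}
Suppose a measurement $\{M_f\}$ on $T$ copies succeeds. Fix $g\in P$ and put $s=\lfloor200\delta T\rfloor$. Let $\Pi$ project onto the symmetric states in which at most $s$ registers are orthogonal to $\psi_g$. Its rank is at most $2^{(j+1)s}$. For $f\in P$ we have $1-\langle\psi_f|\psi_g\rangle^2\le2\delta$, so Markov's inequality gives $\norm{(I-\Pi)\psi_f^{\otimes T}}\le0.1$. Therefore
\[
 0.51|P|\le\bigl(\sqrt{2/3}-0.1\bigr)^2|P|
 \le\sum_{f\in P}\norm{M_f^{1/2}\Pi\psi_f^{\otimes T}}^2\le\tr\Pi\le2^{(j+1)s}.
\]
This forces $s\ge1$, and then $\log|P|\le(j+1)s+1\le3js\le600\delta jT$.
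\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
The class contains both constant functions, so $Q_\epsilon\ge1$. Let $P\subseteq\C_j$ be $2\epsilon$-separated. Its members, viewed as functions of $n$ variables, belong to $\C$. Their examples are obtained by appending $n-j$ qubits in the uniform superposition. A learner for $\C$ with error $\epsilon$ thus identifies the members of $P$, and Lemma~\ref{lem:qlower} applies.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:circuits}]
We may assume that $n$ is large. A multiplexer with $a$ address bits has $O(2^a)$ wires. Hence, for some $0\le a\le n/2$ with $2^a=\Omega(k)$, the class contains every function $(z,x)\mapsto(-1)^{p_z(x)}$. Here $z\in\F_2^a$, and each $p_z$ is any of the $2^{\Omega(n^d)}$ polynomials of degree at most $d$ on $n-a$ variables.

A greedy packing yields $2^{\Omega(kn^d)}$ tuples $(p_z)$, any two of which differ in at least a quarter of their coordinates. Distinct polynomials of degree at most $d$ have distance at least $2^{-d}$. The resulting functions therefore have pairwise distance at least $2^{-d-2}>2\epsilon$. Lemmas~\ref{lem:clower} and~\ref{lem:qlower} give $R_\epsilon=\Omega(kn^d)$ and $Q_\epsilon=\Omega(kn^{d-1})$.

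For $d=1$, we use Lupanov's theorem that every function of $b$ bits has a fan-in-two circuit of size $O(2^b/b)$~\cite{Lupanov}. Thus $\mathcal T_{k,1}$ contains all functions of $b$ variables for some $b\le n$ with $N\coloneqq2^b=\Omega(k\log k)$. Among them is a $1/4$-separated set $P$ of size $2^{\Omega(N)}$. The states $\psi_f^{\otimes T}$ with $f\in P$ lie in a symmetric subspace of dimension $\binom{2N+T-1}{T}$. Identification requires this dimension to be at least $2|P|/3$, which forces $T=\Omega(N)$.
\end{proof}
\end{document}
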